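\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nj}[1]{\lVert #1\rVert_{(j)}}

\title{A Second-Moment Proof of the Recovery Guarantees\\ for Federated Topic-SCORE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hospitals that cannot pool their patient records can still fit a common topic model by
exchanging spectral summaries. Yan et al.\ (2026) proposed Federated Topic-SCORE for this
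purpose and bounded its error in every row of the topic-loading matrix. Their proof uses
contour-integral expansions, tail bounds for each site's Gram matrix, and row-wise
eigenvector perturbation theory. We give a short, self-contained proof that uses none of
these. We work in a Frobenius norm that puts extra weight on one row, linearize the local
projectors by an algebraic identity, and use only second moments of the local Gram errors.
Bernstein's inequality then gives the result. The error bound is no larger than the
original one, and only one of the four original smallness conditions is needed. We also
give a short proof of the accompanying minimax lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

An electronic health record can be summarized by counting the clinical concepts that occur
in it. A topic model explains such counts through a few distributions over concepts, mixed
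in different proportions for different patients. Topic-SCORE~\cite{KeWang} estimates these
distributions from the singular vectors of a normalized count matrix. For records held by
separate institutions, Yan, Liu, Mahajan, Viswanathan, Anderson and Duan~\cite{Yan}
introduced a federated version in which a server averages the sites' spectral projectors.
Their main result bounds, row by row, the error of the spectral coordinates and of the
topic loadings \cite[Theorems~1 and~2]{Yan}.

The analysis has three difficulties. The method divides by entries of a spectral vector,
so every row must be accurate. Normalized counts have heavy tails. The sites also share an
estimated normalization, which makes their projectors dependent. The proof in~\cite{Yan},
the only one we know of, takes about thirty lemmas. It expands each local projector by
contour integration and compares the two normalizations, estimated and exact, by a second
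resolvent argument. It bounds all moments of the local Gram errors, in operator norm and
column by column, to show that all sites are accurate simultaneously. It then applies a
row-wise eigenvector perturbation lemma twice at the server.

Our proof rests on three observations. First, after the rows are reweighted, the error in
one fixed row is controlled by a Frobenius norm, so one Hilbert-space argument gives both
the global and the row-wise bound. Second, only the part of a projector that lies outside
the signal space needs a row-wise analysis. That part is given by an exact
formula,~\eqref{eq:exact}, whose linearization is valid for perturbations of any size.
Third, it is unnecessary for every site to be accurate. An inaccurate site contributes
$O(\sqrt p)$ in the weighted norm, where $p$ is the vocabulary size, and Markov's
inequality already makes such sites rare enough.

The argument draws on earlier work in two areas. In distributed principal component
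analysis, Fan, Wang, Wang and Zhu~\cite{Fan} analyzed projector averaging in Frobenius norm
through a variance term and a second-order bias, and we follow that plan. Zheng and
Tang~\cite{ZhengTang} obtained row-wise expansions for the same aggregation rule, starting
from expansions that are accurate at every site. Splitting an error along the signal space
and its complement is standard in row-wise perturbation theory~\cite{Cape,DamleSun}, and
our identity~\eqref{eq:wedin} is a form of Wedin's decomposition for
pseudo-inverses~\cite{Wedin}. In topic modeling, the simplex geometry and the passage from
spectral coordinates to loadings are due to Ke and Wang~\cite{KeWang}. From~\cite{Yan} we
take the estimator, its canonical first direction, the expansion of a record's outer
product in Lemma~\ref{lem:moments}, and the use of Bernstein's inequality across sites.
Everything we need from these papers is proved below.

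This paper contributes the following.
\begin{itemize}
\item We prove Theorems~1 and~2 of~\cite{Yan} from three elementary lemmas and Bernstein's
inequality (Appendices~\ref{app:notation}--\ref{app:main}).
\item The same proof removes three smallness conditions, including one that forces
$Nn\gtrsim p^2$, and reduces the error radius (Remark~\ref{rem:compare}).
\item We prove the lower bound \cite[Theorem~3]{Yan}, with explicit constants, by a short
separate argument (Appendix~\ref{app:lower}).
\end{itemize}

\section{Problem setup and method}\label{sec:method}

The model, assumptions and estimator are those of the main theorems of~\cite{Yan}, which
concern equal site sizes and equal aggregation weights.

\subsection{Federated topic model}

Each of $M$ sites holds $n$ records on a vocabulary of $p\ge2$ concepts. The loading matrix
$A\in\R^{p\times K}$ has rows $a_j^\top$, and its columns are probability vectors. Record
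$i$ at site $m$ has a probability vector $w_i^{(m)}\in\R^K$ of topic weights and consists
of $N$ independent draws from $Aw_i^{(m)}$. Its frequency vector $d_i^{(m)}$ therefore
satisfies
\[
 Nd_i^{(m)}\sim\mathrm{Multinomial}(N,Aw_i^{(m)}).
\]
The records are independent, and $A$ and the weights are nonrandom. Collect the frequency
vectors and weights of site $m$ as the columns of $D^{(m)}$ and $W^{(m)}$. Let $\bar d$ and
$w$ be their respective averages over all $nM$ records, and put
\[
 m_0=Aw,\qquad M_0=\diag(m_0),\qquad M_d=\diag(\bar d),\qquad h_j=\|a_j\|_1,
\]
\[
 \Sigma_A=\sum_{j=1}^p h_j^{-1}a_ja_j^\top,\qquad
 \Sigma_{W,m}=n^{-1}W^{(m)}W^{(m)\top}.
\]
Note that $\sum_jh_j=K$.

\begin{assumption}[Regularity]\label{ass:reg}
For a constant $c_0\in(0,1]$: (i) each topic $k$ has an anchor, meaning a row of $A$ whose
only nonzero entry is in column $k$; (ii) $h_j\ge c_0K/p$ for all $j$; and (iii)
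$\Sigma_A\succeq c_0I$ and $\Sigma_{W,m}\succeq c_0I$ for all $m$.
\end{assumption}

The pooled condition $M^{-1}\sum_m\Sigma_{W,m}\succeq c_0I$, also listed in~\cite{Yan},
follows from (iii). We write $x\lesssim y$ for $x\le Cy$, where $C$ depends only on $K$ and
$c_0$ and, in Theorem~\ref{thm:A}, on the constants of Assumption~\ref{ass:vh}. The symbol
$\|\cdot\|$ denotes the Euclidean or operator norm.

\subsection{Canonical coordinates and simplex geometry}

Let $B=M_0^{-1/2}A$. Its column space $\mathcal S$ is the signal space, and it contains the
unit vector $\xi_1=M_0^{1/2}\1=Bw$. Complete $\xi_1$ to an orthonormal basis
$\Xi=[\xi_1,\Xi_\perp]$ of $\mathcal S$. The ratio point and barycentric weights of concept
$j$ are
\[
 r_j=\Xi_\perp^\top e_j/\xi_1(j),\qquad \pi_j=\diag(w)a_j/m_0(j).
\]
Each $\pi_j$ is a probability vector.

\begin{proposition}[Oracle geometry; cf.~\cite{KeWang,Yan}]\label{prop:geometry}
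Under Assumption~\ref{ass:reg}, for all $j$ and $k$,
\[
 w(k)\ge c_0,\quad c_0h_j\le m_0(j)\le h_j,\quad
 \|e_j^\top B\|\lesssim\sqrt{h_j},\quad \|B\|_F\lesssim1,\quad B^\top B\succeq c_0I .
\]
Moreover, $\Xi=BV$ for a $K\times K$ matrix $V$ with first column $w$. Define the vertices
$v_k^\star\in\R^{K-1}$ by writing the $k$th column of $\Lambda=V^\top\diag(w)^{-1}$ as
$\binom{1}{v_k^\star}$. Then $V$, $\Lambda$ and their inverses have norm $\lesssim1$, and
\begin{equation}\label{eq:simplex}
 \Lambda\pi_j=\binom{1}{r_j}.
\end{equation}
\end{proposition}

Thus the ratio points lie in the simplex with vertices $v_1^\star,\dots,v_K^\star$, and the
anchors lie at its vertices. A vertex-hunting routine estimates these vertices from noisy
ratio points.

\subsection{Federated Topic-SCORE}

Algorithm~\ref{alg} states the estimator. Ties between eigenvalues or singular values may
be broken arbitrarily. On the event constructed in the proofs, every inverse and
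normalization in the algorithm exists. Outside that event the output is irrelevant.

\begin{algorithm}[ht]
\caption{Federated Topic-SCORE~\cite{Yan}}\label{alg}
\begin{algorithmic}[1]
\State The server computes $M_d$ from the site averages and shares it.
\State Site $m$ sends $K$ leading left singular vectors of $M_d^{-1/2}D^{(m)}$. Let
$\widehat P_m$ project onto their span.
\State Let $\widehat P$ project onto $K$ leading eigenvectors of
$\bar P=M^{-1}\sum_m\widehat P_m$.
\State Normalize $\widehat PM_d^{1/2}\1$ to a unit vector $\widehat\xi_1$, and complete it
to an orthonormal basis $[\widehat\xi_1,\widehat\Xi_\perp]$ of the range of $\widehat P$.
Put $\widehat r_j=\widehat\Xi_\perp^\top e_j/\widehat\xi_1(j)$.
\State Run vertex hunting on $\widehat r_1,\dots,\widehat r_p$ to get
$\widehat v_1,\dots,\widehat v_K$.
\State Solve $\sum_k\widehat\pi_j^\star(k)\binom{1}{\widehat v_k}=\binom{1}{\widehat r_j}$,
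and put $\widehat\pi_j=[\widehat\pi_j^\star]_+/\|[\widehat\pi_j^\star]_+\|_1$.
\State Form the matrix with rows $\bar d(j)^{1/2}\,\widehat\xi_1(j)\,\widehat\pi_j^\top$.
Normalize its columns in $\ell_1$ to obtain $\widehat A_{\rm fed}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}\label{sec:theory}

We bound the error of the spectral coordinates first, then the error of the loadings, and
finally state the lower bound. The loss is
$L(\widehat A,A)=\min_\kappa\sum_k\|\widehat A_{\cdot,\kappa(k)}-A_{\cdot,k}\|_1$, where
$\kappa$ ranges over permutations of the topics. Fix $\delta\in(0,1)$ and define
\begin{equation}\label{eq:rho}
 \ell=\log\frac{2p}{\delta},\qquad
 \sigma^2=\frac{p}{Nn}\max\Bigl\{1,\frac pN\Bigr\},\qquad
 \rho=\sigma\sqrt{\frac{\ell}{M}}+\sigma^2+\frac{\sqrt p}{N}+\frac{\sqrt p\,\ell}{M}.
\end{equation}

\begin{theorem}[Recovery of the spectral coordinates]\label{thm:row}
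There are $c_*,C>0$, depending only on $K$ and $c_0$, with the following property. If
Assumption~\ref{ass:reg} holds and $\rho\le c_*$, then with probability at least $1-\delta$
there is an orthogonal $O_\perp\in\R^{(K-1)\times(K-1)}$ such that
\[
 \max_jh_j^{-1/2}\bigl\|e_j^\top\bigl([\widehat\xi_1,\widehat\Xi_\perp O_\perp]
 -[\xi_1,\Xi_\perp]\bigr)\bigr\|
 +\max_j\|O_\perp^\top\widehat r_j-r_j\|\le C\rho .
\]
\end{theorem}

As in~\cite{Yan}, the bound for the loadings applies to any stable vertex-hunting routine.
Successive projection is the standard example~\cite{GillisVavasis,Yan}.

\begin{assumption}[Stability of vertex hunting]\label{ass:vh}
There are $c_{\rm VH},C_{\rm VH}>0$ such that, whenever $O$ is orthogonal and
$\max_j\|O^\top\widehat r_j-r_j\|\le\varepsilon\le c_{\rm VH}$, the estimated vertices can
be labeled so that $\max_k\|O^\top\widehat v_k-v_k^\star\|\le C_{\rm VH}\varepsilon$.
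\end{assumption}

\begin{theorem}[Recovery of the topic loadings]\label{thm:A}
There are $c_*,C>0$, depending only on $K,c_0,c_{\rm VH},C_{\rm VH}$, with the following
property. If Assumptions~\ref{ass:reg} and~\ref{ass:vh} hold and $\rho\le c_*$, then with
probability at least $1-\delta$ the columns of $\widehat A_{\rm fed}$ can be ordered so
that its rows $\widehat a_j^\top$ satisfy
\[
 \max_j\frac{\|\widehat a_j-a_j\|_1}{h_j}+L(\widehat A_{\rm fed},A)\le C\rho .
\]
\end{theorem}

\begin{remark}[These theorems imply Theorems~1 and~2 of~\cite{Yan}]\label{rem:compare}
Put $\ell'=\log(2pM/\delta)$. The conclusions in~\cite{Yan} are the two displays above with
$\rho$ replaced by
\[
 \mathcal R_{n,M}(\delta)=\beta_n\sqrt{\frac{p\ell'}{NnM}}+\beta_n^2\frac{p\ell'}{Nn}
 +\frac{\sqrt p}{N}+\frac{\sqrt p\,\ell'}{M}+\text{further nonnegative terms}.
\]
Depending on $n$, the factor $\beta_n$ is $1+\min\{p/N,\,p^2/N^{3/2}\}$ or $1+p^2/N^{3/2}$.
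In both cases $\beta_n\ge\max\{1,p/N\}$, because $p^2/N^{3/2}\ge p/N$ when $N\le p$. Since
$\ell'\ge\ell\ge1$, a term-by-term comparison gives $\rho\le\mathcal R_{n,M}(\delta)$. The
hypotheses in~\cite{Yan} require four quantities to be small: $\mathcal R_{n,M}(\delta)$,
$\beta_n^2p^2/(Nn)$, $\sqrt p/N$, and a local concentration radius $\vartheta_n(\delta)$.
The first requirement alone gives $\rho\le c_*$. It also implies the third, and the second
and fourth are not needed here.
\end{remark}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $K\ge2$, $c_0\le1/(2K)$, $n\ge K$ and $2K\le p\le NnM$. Then
\[
 \inf_{\widehat A}\ \sup_{A,W^{(1)},\dots,W^{(M)}}
 \Pbb\Bigl\{L(\widehat A,A)\ge\frac1{144}\sqrt{\frac{p}{NnM}}\Bigr\}\ge\frac18 ,
\]
where the supremum is over the parameters satisfying Assumption~\ref{ass:reg}.
\end{theorem}

This implies Theorem~3 of~\cite{Yan}, whose hypothesis $p\log(nM)=o(NnM)$ eventually gives
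$p\le NnM$. For a single site the rate is due to Ke and Wang~\cite{KeWang}.

The four terms of $\rho$ can be read off from the proof. The first is the fluctuation of
the averaged linear terms, and the second is the mean of the quadratic remainders. The
third accounts for the covariance of the multinomial noise and for sites whose $K$th
singular value is too small. The fourth is the range term in Bernstein's inequality.

\section{Discussion and limitations}\label{sec:discussion}

The proof uses the sampling model only through the concentration of $\bar d$ and the
second-moment estimates in Lemma~\ref{lem:moments}. The logarithmic dependence on
$1/\delta$ comes from averaging over sites, so no tail bound for a local Gram matrix is
required.

This approach keeps the term $\sqrt p\,\ell/M$. Like the bounds in~\cite{Yan}, ours are
therefore informative only when $M\gtrsim\sqrt p\,\ell$, and we do not claim that the whole
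radius matches Theorem~\ref{thm:lower}. We also do not claim that the factor
$\max\{1,p/N\}$ is sharp; for a single site, a finer analysis removes the corresponding
factor~\cite{KeWangShort}. The auxiliary results of~\cite{Yan}, such as those on membership
weights and the choice of ranks, are not treated here.

\appendix

\section{Proofs and technical details}

\subsection{Notation and oracle geometry}\label{app:notation}

Assumption~\ref{ass:reg} is in force through Appendix~\ref{app:main}. Let $P=\Xi\Xi^\top$
be the projector onto $\mathcal S$, and let $Q=I-P$. We write $\lambda_K$ and $s_K$ for the
$K$th largest eigenvalue and singular value. The symbol $O(x)$ denotes a scalar, vector or
matrix of norm $\lesssim x$. Implied constants never depend on $c_*$, which we take
sufficiently small and at most $1$.

Beyond textbook facts, the upper bounds use only Bernstein's inequality in the following
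dimension-free form \cite[Theorem~3.4]{Pinelis}. Let $X_1,\dots,X_t$ be independent random
vectors in a Euclidean space, with $\|X_i\|\le b$ and $t^{-1}\sum_i\E\|X_i\|^2\le v$. For
$u>0$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bernstein}
 \Bigl\|\frac1t\sum_{i=1}^t(X_i-\E X_i)\Bigr\|\le\sqrt{\frac{2vu}{t}}+\frac{2bu}{t}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
Topic weights lie in $[0,1]$, so $w(k)\ge M^{-1}\sum_m\Sigma_{W,m}(k,k)\ge c_0$. Hence
$c_0h_j\le m_0(j)=a_j^\top w\le h_j$. It follows that $\|e_j^\top B\|^2\le h_j/c_0$, that
$\|B\|_F^2\le K/c_0$, and that $B^\top B\succeq\Sigma_A\succeq c_0I$. Since $B$ is
injective, $V$ is unique and its first column is $w$. The relation $V^\top B^\top BV=I$
bounds $V$ and $V^{-1}$, and hence $\Lambda$ and $\Lambda^{-1}$. Finally,
$\Lambda\pi_j=V^\top a_j/m_0(j)=\Xi^\top e_j/\xi_1(j)$, which is~\eqref{eq:simplex}.
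\end{proof}

\subsection{Auxiliary linear algebra}

For a concept $j$ and a matrix or vector $X$ with $p$ rows, define
\[
 \nj{X}^2=\|X\|_F^2+h_j^{-1}\|e_j^\top X\|^2 .
\]
This is the Frobenius norm with row $j$ reweighted, so it comes from an inner product
$\langle\cdot,\cdot\rangle_{(j)}$.

\begin{lemma}[The weighted norm]\label{lem:norm}
For $X$ with $p$ rows, $Y$ of compatible size, and diagonal $T$:
\begin{enumerate}
\item[(a)] $\nj{XY}\le\nj{X}\|Y\|$ and $\nj{TX}\le\|T\|\nj{X}$;
\item[(b)] $\|X\|\le\|X\|_F\le\nj{X}\lesssim\sqrt p\,\|X\|$;
\item[(c)] $\nj{PX}\lesssim\|X\|$ and $\nj{QX}\lesssim\nj{X}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds row by row, and (b) follows from $h_j^{-1}\lesssim p$. For (c), write
$PX=B(V\Xi^\top X)$ and $QX=X-PX$, and note that $\nj{B}\lesssim1$ by
Proposition~\ref{prop:geometry}.
\end{proof}

The next lemma places no restriction on the size of the perturbation.

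\begin{lemma}[Linearization]\label{lem:linear}
Let $G\succeq0$ have range $\mathcal S$ and pseudo-inverse $G^+$. Let $\widehat G=G+E$ be
symmetric, and let $\Pi$ project onto $K$ leading eigenvectors of $\widehat G$. If
$\lambda_K(G)$ and $\lambda_K(\widehat G)$ are at least $\lambda>0$, then
\[
 \nj{Q\Pi-QEG^+}+\tr(Q\Pi)\lesssim\lambda^{-2}\nj{E}^2 .
\]
\end{lemma}

\begin{proof}
Let $H$ be the inverse of $\widehat G$ on the range of $\Pi$, extended by zero on the
orthogonal complement. Then $\widehat GH=\Pi$, $\Pi H=H$, and
$\|H\|,\|G^+\|\le\lambda^{-1}$. Because $QG=0$,
\begin{equation}\label{eq:exact}
 Q\Pi=QEH .
\end{equation}
The projectors $P$ and $\Pi$ both have rank $K$, so
\[
 \|P(I-\Pi)\|_F^2=K-\tr(P\Pi)=\tr(Q\Pi)=\|Q\Pi\|_F^2\le\lambda^{-2}\|E\|_F^2 .
\]
This bounds the trace. Next, $G^+EH=G^+\Pi-PH$, which rearranges to
\begin{equation}\label{eq:wedin}
 H-G^+=-G^+EH+Q\Pi H-G^+P(I-\Pi).
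\end{equation}
Each term on the right has operator norm at most $\lambda^{-2}\|E\|_F$.
By~\eqref{eq:exact}, $Q\Pi-QEG^+=QE(H-G^+)$, and Lemma~\ref{lem:norm} completes the proof.
\end{proof}

\subsection{Multinomial moments}

Put $Y_m=n^{-1/2}M_0^{-1/2}D^{(m)}$, so that $\E Y_m=n^{-1/2}BW^{(m)}$. Decompose its Gram
matrix as $Y_mY_m^\top=G_m+J_m+F_m$, where
\[
 G_m=B\Sigma_{W,m}B^\top,\qquad
 J_m=\E\bigl[(Y_m-\E Y_m)(Y_m-\E Y_m)^\top\bigr],\qquad \E F_m=0 .
\]
The signal $G_m=(\E Y_m)(\E Y_m)^\top$ has range $\mathcal S$ and satisfies
$\lambda_K(G_m)\ge c_0^2$. Also $\nj{G_m}\lesssim\|G_m\|\lesssim1$, by
Lemma~\ref{lem:norm}(c).

\begin{lemma}[One site]\label{lem:moments}
For all $m$ and $j$,
\[
 \|J_m\|\lesssim\frac1N,\qquad
 \Pbb\{s_K(Y_m)<c_0/2\}\lesssim\frac1N,\qquad
 \E\nj{F_m}^2\lesssim\sigma^2 .
\]
\end{lemma}

\begin{proof}
Consider one record, with draws $x_1,\dots,x_N$, and write
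\[
 y=M_0^{-1/2}d_i^{(m)}=\mu+g,\qquad \mu=Bw_i^{(m)},\qquad
 g=\frac1N\sum_{t=1}^Nz_t,\qquad z_t=M_0^{-1/2}e_{x_t}-\mu .
\]
We have $\nj{\mu}\lesssim1$. The $z_t$ are independent, identically distributed and
centered. Any concept $k$ is drawn with probability at most $h_k\le m_0(k)/c_0$, and
$m_0(k)\gtrsim1/p$. Therefore
\[
 \E z_tz_t^\top\preceq c_0^{-1}I,\qquad \|z_t\|^2\lesssim p,\qquad
 \E\nj{z_t}^2\le c_0^{-1}(p+h_j^{-1})\lesssim p .
\]
The matrix $J_m$ is the average over records of $\E gg^\top\preceq(c_0N)^{-1}I$, which
gives the first claim. The second follows from Markov's inequality, since
\[
 s_K(Y_m)\ge s_K(PY_m)\ge c_0-\|P(Y_m-\E Y_m)\|_F,\qquad
 \E\|P(Y_m-\E Y_m)\|_F^2=\tr(PJ_m)\lesssim\frac1N .
\]

For the third claim, use $yy^\top-\mu\mu^\top=\mu g^\top+g\mu^\top+gg^\top$. The first two
terms have weighted norm $\lesssim\nj{g}$, and $\E\nj{g}^2\lesssim p/N$. For the last term,
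\[
 \E\nj{gg^\top}^2=\E\bigl[\nj{g}^2\|g\|^2\bigr]
 =\frac1{N^4}\sum_{t_1,\dots,t_4}
 \E\bigl[\langle z_{t_1},z_{t_2}\rangle_{(j)}\langle z_{t_3},z_{t_4}\rangle\bigr]
 \lesssim\frac{p^2}{N^2}.
\]
Indeed, a summand vanishes if some index occurs exactly once. At most $3N^2$ summands
remain, and each is $\lesssim p\,\E\nj{z_1}^2\lesssim p^2$ by Cauchy--Schwarz. Centering
does not increase a second moment, so
$\E\nj{yy^\top-\E yy^\top}^2\lesssim p/N+p^2/N^2\le2n\sigma^2$. The claim follows because
$F_m$ is the average of $n$ independent centered matrices of this form.
\end{proof}

\subsection{Projector averaging}

\begin{proposition}[Error outside the signal space]\label{prop:average}
If $\rho\le c_*$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
 \max_j\bigl|\bar d(j)/m_0(j)-1\bigr|\lesssim\rho
 \qquad\text{and}\qquad
 \max_j\nj{Q\widehat P}\lesssim\rho .
\end{equation}
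\end{proposition}

\begin{proof}
We apply~\eqref{eq:bernstein} three times for each $j$, always with
$u=\log(6p/\delta)\le2\ell$, and work on the intersection of the resulting $3p$ events. It
has probability at least $1-\delta$.

\emph{Step 1: the normalization.}
The ratio $\bar d(j)/m_0(j)$ has mean $1$. It is the average of $NnM$ independent variables
$\1\{x=j\}/m_0(j)$, one for each draw $x$. Apply~\eqref{eq:bernstein} with
$b=v=1/m_0(j)\lesssim p$. Since $p\ell/(NnM)\le\rho^2$, this gives the first half
of~\eqref{eq:event}. The diagonal matrix $T=M_d^{-1/2}M_0^{1/2}$ therefore satisfies
$\|T-I\|\lesssim\rho$, and in particular $\|T-I\|\le1/2$.

\emph{Step 2: a bound at every site.}
Fix $j$ and define
\[
 f_m=\nj{F_m},\qquad
 \chi_m=\1\bigl\{s_K(Y_m)\ge c_0/2,\ f_m^2\le\sqrt p\bigr\},
\]
\[
 Z_m=\chi_mQF_mG_m^+,\qquad \omega_m=\chi_mf_m^2+(1-\chi_m)\sqrt p .
\]
These quantities do not involve $M_d$, so they are independent across sites. We claim that
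\begin{equation}\label{eq:site}
 \nj{Q\widehat P_m-Z_m}+\tr(Q\widehat P_m)\lesssim\rho+\omega_m .
\end{equation}
If $\chi_m=0$, the left side is $\lesssim\sqrt p$ by Lemma~\ref{lem:norm}(b). Suppose that
$\chi_m=1$. The matrix $\widehat P_m$ projects onto $K$ leading eigenvectors of
$\widehat G_m=TY_mY_m^\top T$, and $\lambda_K(\widehat G_m)=s_K(TY_m)^2\ge c_0^2/16$. The
perturbation $E_m=\widehat G_m-G_m$ satisfies
\[
 E_m-F_m=J_m+(T-I)Y_mY_m^\top T+Y_mY_m^\top(T-I).
\]
Here $\nj{J_m}\lesssim\sqrt p/N\le\rho$ and $\nj{Y_mY_m^\top}\lesssim1+f_m$. Thus
Lemma~\ref{lem:norm}(a) gives $\nj{E_m-F_m}\lesssim\rho(1+f_m)$. By Lemmas~\ref{lem:norm}
and~\ref{lem:linear}, the left side of~\eqref{eq:site} is
$\lesssim\nj{E_m-F_m}+\nj{E_m}^2\lesssim\rho+f_m^2$, as claimed.

\emph{Step 3: averaging over sites.}
By Lemma~\ref{lem:moments} and Markov's inequality,
\[
 \Pbb\{\chi_m=0\}\lesssim\frac1N+\frac{\sigma^2}{\sqrt p}\le\frac{\rho}{\sqrt p}.
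\]
Hence $\E\omega_m\lesssim\rho$. Since $0\le\omega_m\le\sqrt p$, also
$\E\omega_m^2\lesssim\sqrt p\,\rho$. For the linear terms,
$\nj{Z_m}\lesssim\chi_mf_m\le\sqrt p$ and $\E\nj{Z_m}^2\lesssim\sigma^2$. Because
$\E F_m=0$,
\[
 \nj{\E Z_m}=\nj{\E[(1-\chi_m)QF_mG_m^+]}\lesssim\E[(1-\chi_m)f_m]
 \le\Pbb\{\chi_m=0\}+\E f_m^2\lesssim\rho .
\]
Now apply~\eqref{eq:bernstein} to the $Z_m$, in the norm $\nj{\cdot}$, and to the
$\omega_m$:
\begin{align*}
 \Bigl\|\frac1M\sum_mZ_m\Bigr\|_{(j)}
 &\lesssim\rho+\sigma\sqrt{\frac\ell M}+\frac{\sqrt p\,\ell}{M}\lesssim\rho,\\
 \frac1M\sum_m\omega_m
 &\lesssim\rho+\sqrt{\rho\cdot\frac{\sqrt p\,\ell}{M}}+\frac{\sqrt p\,\ell}{M}\lesssim\rho .
\end{align*}
Averaging~\eqref{eq:site} over $m$ therefore gives
$\nj{Q\bar P}+\tr(Q\bar P)\lesssim\rho$ for every $j$.

\emph{Step 4: the server's projector.}
The $K$ eigenvalues of $\Xi^\top\bar P\,\Xi$ are at most $1$, and their sum is
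$K-\tr(Q\bar P)\ge K-1/2$. Each is thus at least $1/2$, and $\lambda_K(\bar P)\ge1/2$ by
the Courant--Fischer theorem. Inverting $\bar P$ on the range of $\widehat P$ gives
$\widehat P=\bar PH$ with $\|H\|\le2$. Hence
$\nj{Q\widehat P}\le2\nj{Q\bar P}\lesssim\rho$.
\end{proof}

\subsection{Proofs of the main theorems}\label{app:main}

Both theorems are deterministic consequences of~\eqref{eq:event}.

\begin{proof}[Proof of Theorem~\ref{thm:row}]
We have $\|\widehat P-P\|_F^2=2\|Q\widehat P\|_F^2\lesssim\rho^2$ and
$M_d^{1/2}\1=\xi_1+O(\rho)$. Since $P\xi_1=\xi_1$, it follows that
$\widehat\xi_1=\xi_1+O(\rho)$. Take a polar decomposition
$\widehat\Xi_\perp^\top\Xi_\perp=O_\perp S$, in which $0\preceq S\preceq I$. Then
\[
 \|\widehat\Xi_\perp O_\perp-\Xi_\perp\|_F^2=2\tr(I-S)\le2\tr(I-S^2)
 =\|(\widehat P-\widehat\xi_1\widehat\xi_1^\top)-(P-\xi_1\xi_1^\top)\|_F^2\lesssim\rho^2 .
\]
Thus $U=[\widehat\xi_1,\widehat\Xi_\perp O_\perp]$ satisfies $\|U-\Xi\|\lesssim\rho$.
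Because $Q\Xi=0$ and $\widehat PU=U$,
\[
 U-\Xi=P(U-\Xi)+Q\widehat PU .
\]
Lemma~\ref{lem:norm} gives $\nj{U-\Xi}\lesssim\|U-\Xi\|+\nj{Q\widehat P}\lesssim\rho$ for
every $j$, which bounds the first term in the theorem.

Divide row $j$ of $U$ and of $\Xi$ by $\xi_1(j)\ge\sqrt{c_0h_j}$ to get
\[
 \frac{\widehat\xi_1(j)}{\xi_1(j)}\binom{1}{O_\perp^\top\widehat r_j}
 =\binom{1}{r_j}+O(\rho).
\]
The first coordinate shows that
\begin{equation}\label{eq:xi}
 \widehat\xi_1(j)=\xi_1(j)\{1+O(\rho)\}>0 .
\end{equation}
Since $\|r_j\|\lesssim1$ by~\eqref{eq:simplex}, the other coordinates give
$O_\perp^\top\widehat r_j=r_j+O(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By the preceding proof and Assumption~\ref{ass:vh}, the vertices can be labeled so that
$O_\perp^\top\widehat v_k=v_k^\star+O(\rho)$. Multiply the linear system for
$\widehat\pi_j^\star$ by $\diag(1,O_\perp^\top)$ and use~\eqref{eq:simplex}:
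\[
 \{\Lambda+O(\rho)\}\,\widehat\pi_j^\star=\Lambda\pi_j+O(\rho).
\]
As $\|\Lambda^{-1}\|\lesssim1$, the system is nonsingular and
$\widehat\pi_j^\star=\pi_j+O(\rho)$. Taking the positive part does not increase the
distance to the probability vector $\pi_j$, and the result has $\ell_1$ norm $1+O(\rho)$.
Hence $\widehat\pi_j=\pi_j+O(\rho)$. By~\eqref{eq:event} and~\eqref{eq:xi}, the rows formed
in the last step of Algorithm~\ref{alg} are nonnegative and satisfy
\[
 \bar d(j)^{1/2}\,\widehat\xi_1(j)\,\widehat\pi_j=m_0(j)\{\pi_j+O(\rho)\}
 =\diag(w)a_j+O(\rho h_j).
\]
Summing over $j$ shows that column $k$ has sum $w(k)+O(\rho)$, where $w(k)\ge c_0$.
Dividing by these sums gives $\|\widehat a_j-a_j\|_1\lesssim\rho h_j$. Summing over $j$
once more gives $L(\widehat A_{\rm fed},A)\lesssim\rho$.
\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

Like~\cite{Yan}, we use pure-topic records and perturb pairs of non-anchor rows equally in
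all topics. Giving each topic a single anchor of mass $1/2$ makes Assumption~\ref{ass:reg}
immediate, and Assouad's method \cite[Chapter~2]{Tsybakov} replaces the packing argument.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At every site, take each topic-weight vector to be one of $e_1,\dots,e_K$, using each of
these at least $\lfloor n/K\rfloor$ times. Then $\Sigma_{W,m}\succeq(2K)^{-1}I$. Put
\[
 b=\frac1{2(p-K)},\qquad q=\Bigl\lfloor\frac{p-K}2\Bigr\rfloor,\qquad
 \tau=\frac16\sqrt{\frac p{NnM}},
\]
so that $1/(2p)\le b\le1/p$, $bq\ge1/6$ and $\tau\le1/6$. For $\theta\in\{-1,1\}^q$, define
$A^\theta$ as follows. Its first $K$ rows form $\frac12I_K$. For $i\le q$, all entries of
row $K+2i-1$ equal $b(1+\tau\theta_i)$, and all entries of row $K+2i$ equal
$b(1-\tau\theta_i)$. If one row remains, its entries equal $b$. The columns sum to one,
every $h_j$ is at least $1/(2p)\ge c_0K/p$, and the anchor rows alone give
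$\Sigma_A\succeq\frac12I$. So Assumption~\ref{ass:reg} holds.

Flipping one sign changes two probabilities of each draw by $2\tau b$, and these
probabilities are at least $b/2$. The Kullback--Leibler divergence for one draw is at most
the $\chi^2$ divergence, hence at most $16\tau^2b$. Over all $NnM$ draws it is at most
$16/36<1/2$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total
variation. Consequently, for uniformly random $\theta$, any estimator of $\theta_i$ is wrong
with probability at least $1/4$.

Given $\widehat A$, estimate $\theta_i$ by the sign of
$\widehat A(K+2i-1,1)-\widehat A(K+2i,1)$, breaking ties arbitrarily. The number $R$ of
wrong signs satisfies $R\le q$ and $\E R\ge q/4$, so $\Pbb\{R\ge q/8\}\ge1/8$. All columns
of $A^\theta$ agree below row $K$. Hence, under any matching of columns, each wrong sign
contributes at least $2\tau b$ to the loss. On the event $R\ge q/8$ we obtain
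$L(\widehat A,A^\theta)\ge\tau bq/4\ge\tau/24$. For at least one $\theta$ this event has
probability at least $1/8$, which proves the theorem.
\end{proof}

\end{document}
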